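# Stationary Gaussian Processes on Distribution Functions: A Sharp Transition at Regularity 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smooth distribution functions with a positive density on $[0,1]$ form a group under composition. A Gaussian process indexed by this group is stationary when its law is unaffected by a change of clock. We show that such processes undergo a sharp transition at regularity $3/2$. If the covariance is continuous for the $C^{3/2}$ norm, the process is *local*: any modification of the input, however violent, inside a short window around an interior point has a small effect. In contrast, for every modulus $\omega(t)=o(\sqrt t)$, some $C^{1,\omega}$-continuous stationary process can be decorrelated by modifications inside any window. Under $C^{1+\alpha}$-continuity with $0<\alpha<1/2$, the random closed set on which the process reads its input has Hausdorff dimension at most $2\alpha$, and this bound is optimal. Finally, on Fisher–Rao balls of inputs that equal the identity near the endpoints, continuous stationary covariances are microergodic up to an additive constant.

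**Keywords:** Gaussian process; Stationarity; Diffeomorphism group; Functional data.

## 1 Introduction

In this paper, we study which covariance functions can exist on a space of time deformations. Samir, Loubes, Yao and Bachoc [15] consider regression on curves $I^\star\circ F$, where $I^\star$ is a common pattern and $F$ is an increasing distribution function. They single out the choice of a covariance, and of the associated notion of stationarity, as the central issue. They obtain Matérn covariances from a tangent space of the Fisher–Rao manifold and prove that the parameters are microergodic. They also observe that the index space is a group.

The group law gives a notion of stationarity that needs no base point. Recording all curves with another clock replaces each $F$ by $F\circ\gamma$, and we ask that the model be unchanged. The same invariance motivates the Fisher–Rao metric [16]. Particular families of kernels on distributions are studied in [2, 7]. Our question is what *all* stationary covariances have in common.

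This is a question about unitary representations of a diffeomorphism group. For the uniform topology, Megrelishvili's theorem [11] leaves only constant covariances. For the smooth topology there are many representations, including those on configurations [8, 18] and, on the circle, projective ones of positive energy [5, 13].

Closest to our work is the Liouville cocycle used by Reznikov [14] and Navas [12]. It is square integrable for $C^{1+\alpha}$ diffeomorphisms with $\alpha>1/2$, and it gives covariances that are sensitive to every short window. Navas's theorem on Kazhdan groups was extended to $\alpha=1/2$ in [3]. These works exploit one particular cocycle. We know of no published description of general representations for $0<\alpha\le 1/2$.

**Applications.** Estimated deformations can be badly wrong on short windows, for instance where the pattern is flat. Our results show that stationarity and $C^{3/2}$-continuity together make Kriging robust to such errors, whatever the kernel. They also restrict the possible priors on deformations.

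### 1.1 Contribution

- Every stationary covariance that is continuous for the $C^{3/2}$ norm is local (Theorem 1). This endpoint statement is the main result.
- Under $C^{1+\alpha}$-continuity with $0<\alpha<1/2$, the spectral set of the process has dimension at most $2\alpha$, and the bound is optimal (Theorem 2).
- Locality can fail for every modulus $\omega(t)=o(\sqrt t)$ (Theorem 3). The threshold is therefore not the square integrability of the Liouville cocycle.
- We prove a microergodicity result for continuous stationary covariances that needs no parametric model (Theorem 4).

Section 2 defines locality and the spectral set. Section 3 states the results and Section 4 concludes. The proofs are in the Appendix.

## 2 Proposed Framework

### 2.1 Problem Formulation

Let
$$\mathcal F=\{F\in C^\infty[0,1]:\ F(0)=0,\ F(1)=1,\ f=F'>0\}.$$
Let $Z$ be a centered Gaussian process on $\mathcal F$ with covariance $C$. We call $C$ *stationary* if $C(F\circ\gamma,G\circ\gamma)=C(F,G)$ for all $F,G,\gamma\in\mathcal F$. Except in Theorem 4, we normalize the variance to one. A stationary $C$ is *continuous* if $C(F,\mathrm{id})\to C(\mathrm{id},\mathrm{id})$ when $F\to\mathrm{id}$ in $C^\infty$.

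A *modulus* is a continuous non-decreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\inf_{t>0}\omega(t)/t>0$. Put
$$|F|_\omega=\sup_{x\ne y}\frac{|\log f(x)-\log f(y)|}{\omega(|x-y|)}.$$
We call $C$ *$\omega$-continuous* if $C(F,\mathrm{id})\to C(\mathrm{id},\mathrm{id})$ when $|F|_\omega\to0$. This is what we mean by $C^{1,\omega}$-continuity, and it implies continuity. For $\omega(t)=t^\alpha$ we write $|F|_\alpha$ and say *$\alpha$-continuous*. The condition becomes weaker as $\alpha$ increases.

We call $C$ *local* if, for every $F\in\mathcal F$ and $x\in(0,1)$,
$$\lim_{r\to0}\ \sup\big\{\mathbb E(Z(G)-Z(F))^2:\ G\in\mathcal F,\ G=F\text{ outside }(x-r,x+r)\big\}=0. \tag{1}$$
No bound is imposed on $G'$. The set of competitors in (1) is thus unbounded in each of the norms above.

### 2.2 Background and Space of Representations

Let $C$ be stationary and continuous. Let $\mathcal H$ be the closed complex span of the variables $Z(F)$, and put $\xi=Z(\mathrm{id})$. The formula $\pi(g)Z(F)=Z(F\circ g^{-1})$ defines a strongly continuous unitary representation of $\mathcal F$ on the separable space $\mathcal H$.

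For open $U\subset(0,1)$, let $\Gamma_U$ be the group of $g\in\mathcal F$ that equal the identity outside a compact subset of $U$. Let $P_U$ be the projection onto the vectors fixed by $\Gamma_U$. Then $P_UZ$ is the part of the process that ignores the input on $U$.

We give the space of relatively closed sets $S\subset(0,1)$ the $\sigma$-field generated by the events $\{S\cap U=\emptyset\}$.

**Proposition 1.** *Let $C$ be stationary and continuous. There is a unique projection-valued measure $E$ on the closed subsets of $(0,1)$ such that $E\{S\cap U=\emptyset\}=P_U$ for all open $U$. Put $\nu=\langle E(\cdot)\xi,\xi\rangle$. Then $C$ is local if and only if $S$ is Lebesgue-null $\nu$-almost surely.*

We call the random set with law $\nu$ the *spectral set* of $C$. For example, the spectral set of the Fisher–Rao kernel $(\int\sqrt{F'G'})^n$ consists of $n$ independent uniform points. Describing representations of diffeomorphism groups through measures on sets is an old idea [8, 18], and the proof uses the classical Mautner argument. What is new below is the control of the size of $S$.

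## 3 Gaussian Processes on $\mathcal F$

### 3.1 Covariance Functions up to Regularity 3/2

**Theorem 1.** *Every stationary $\frac12$-continuous covariance on $\mathcal F$ is local.*

The proof applies to any unitary representation of $\mathcal F$ with a cyclic vector $\xi$ such that $\pi(g)\xi\to\xi$ when $|g|_{1/2}\to0$. It shows that, for each $x\in(0,1)$, the vectors fixed by $\Gamma_U$ for some neighborhood $U$ of $x$ are dense.

**Theorem 2.** *Let $0<\alpha<1/2$.*

*(a) The spectral set of a stationary $\alpha$-continuous covariance has Hausdorff dimension at most $2\alpha$ almost surely.*

*(b) For every $0<\beta<2\alpha$, there is a stationary $\alpha$-continuous covariance whose spectral set has dimension at least $\beta$ with positive probability.*

To explain the exponent, consider contracting a window of length $2^{-j}$ by a factor of two. After a smoothing of $\xi$, this has an average cost of order at most $2^{-j(1/2-\alpha)}$. For $\alpha<1/2$ the costs are summable. For $\alpha=1/2$ we only obtain square summability. The key step, Lemma 3, is a Hardy-type inequality showing that this is enough.

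### 3.2 Constructing Covariance Functions on $\mathcal F$

The examples come from random cutouts [6, 9]. For $0<\theta<1$, take a Poisson process of intervals $(a,b)\subset(0,1)$ with intensity $\theta m$, where $dm=(b-a)^{-2}da\,db$. Let $S_\theta$ be the uncovered part of $(0,1)$, and let $\nu_\theta^F$ be the law of $F^{-1}(S_\theta)$. The Hellinger affinity
$$C_\theta(F,G)=\int\sqrt{d\nu_\theta^F\,d\nu_\theta^G}$$
is a stationary covariance with values in $[0,1]$.

**Proposition 2.** *For a modulus $\omega$, put*
$$\kappa(\theta)=\int_0^1\frac{da}{(a(1-a))^\theta}\ \int_0^1\frac{\omega(r)^2}{r}\,\theta r^{\theta-1}dr .$$
*If $\kappa(\theta)<\infty$, the laws $\nu_\theta^F$ are mutually equivalent, the spectral set of $C_\theta$ has the law of $S_\theta$, and*
$$C_\theta(F,\mathrm{id})\ge\exp\big(-\kappa(\theta)\,|F|_\omega^2\,e^{2\omega(1)|F|_\omega}\big). \tag{2}$$

**Theorem 3.** *Let $\omega$ be a modulus with $\omega(t)=o(\sqrt t)$ as $t\to0$. There is a stationary $\omega$-continuous covariance $C$ with the following property. For every $F\in\mathcal F$, nonempty open interval $U\subset(0,1)$ and $\varepsilon>0$, there are $G_0=F,G_1,G_2,\dots$ in $\mathcal F$, all equal to $F$ outside $U$, such that*
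$$0\le C(G_k,G_l)\le\varepsilon\qquad(k\neq l).$$
*The spectral set of $C$ is $(0,1)$ almost surely.*

The usual $L^2$ estimate for the Liouville cocycle requires $\int_0^1\omega(t)^2t^{-2}dt<\infty$. Theorem 3 also covers moduli such as $\sqrt{t/\log(e/t)}$, for which this integral diverges.

If $\omega(t)\ge c\sqrt t$ for some $c>0$, then $\omega$-continuity implies $\frac12$-continuity. Theorems 1 and 3 therefore give an exact criterion.

**Corollary 1.** *Suppose that $\omega(t)/\sqrt t$ has a limit $\ell\in[0,\infty]$ as $t\to0$. All stationary $\omega$-continuous covariances are local if and only if $\ell>0$.*

### 3.3 Asymptotic Properties

The next result is a counterpart of [15, Theorem 1] that holds on both sides of the transition. For $0<\rho\le\pi/2$, consider the Fisher–Rao ball
$$B_\rho=\Big\{F\in\Gamma_{(0,1)}:\ \int_0^1\sqrt f>\cos\rho\Big\}.$$

**Theorem 4.** *Let $C_1,C_2$ be continuous stationary covariances. The corresponding centered Gaussian laws, restricted to $B_\rho$, are orthogonal unless $C_1-C_2$ is constant on $B_\rho\times B_\rho$.*

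### 3.4 Prediction and Priors

For fixed data, the Kriging predictor has the form $\hat y(F)=\sum_i w_iC(F,F_i)$. By the Cauchy–Schwarz inequality, $|\hat y(G)-\hat y(F)|$ is at most a constant times $\|Z(G)-Z(F)\|$. Under the assumptions of Theorem 1, the worst-case effect of corrupting $F$ on $(x-r,x+r)$ therefore vanishes with $r$.

Theorem 1 also applies to random deformations.

**Corollary 2.** *There is no random increasing homeomorphism $H$ of $[0,1]$ such that the law of $H\circ F$ tends to that of $H$ in total variation as $|F|_{1/2}\to0$ in $\mathcal F$.*

## 4 Conclusion

Stationarity and $C^{3/2}$-continuity force a Gaussian process on $\mathcal F$ to be local, and the modulus $\sqrt t$ cannot be replaced by any modulus of smaller order. Below the threshold, the optimal bound on the dimension of the spectral set is $2\alpha$. We have not treated multivariate deformations, or moduli for which $\omega(t)/\sqrt t$ has lower limit zero and a positive upper limit.

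## A Proofs

For a closed interval $I$, the symbols $\Gamma_I$ and $P_I$ refer to its interior. We use the standard fact that time-one maps of smooth vector fields with compact support in an open interval $U$ generate a dense subgroup of $\Gamma_U$. To see it, join $g$ to the identity by a segment and freeze the resulting time-dependent field on short time steps.

### A.1 Proof of Proposition 1

*Multiplicativity.* Let $x\in U=(a,b)$, and let $\eta$ be fixed by $\Gamma_{(a,x)}$ and $\Gamma_{(x,b)}$. Suppose $g,h\in\Gamma_U$ satisfy $g(x)>x$ and $h(x)>x$. Some $k\in\Gamma_{(x,b)}$ satisfies $kg=h$ near $x$. Then $(kg)^{-1}h\in\Gamma_{(a,x)}\Gamma_{(x,b)}$, so
$$\langle\pi(g)\eta,\eta\rangle=\langle\pi(h)\eta,\eta\rangle.$$
Letting $h\to\mathrm{id}$ gives $\pi(g)\eta=\eta$. Such elements $g$ generate $\Gamma_U$.

Projections attached to disjoint open sets commute, because the groups do. Hence $P_U=P_{(a,x)}P_{(x,b)}$. Passing to a common subdivision gives
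$$P_{U\cup V}=P_UP_V \tag{3}$$
for finite unions of intervals. Since $U_n\uparrow U$ implies $P_{U_n}\downarrow P_U$, (3) holds for all open sets.

*The measure $E$.* The commuting projections attached to rational intervals have a joint spectral measure on $\{0,1\}^{\mathbb N}$. Let $S$ be the complement of the union of the intervals with coordinate $1$.

If a rational interval $U$ has coordinate $1$, it misses $S$. Conversely, if $U$ misses $S$, every rational interval with closure in $U$ is covered by finitely many intervals with coordinate $1$. By (3) and monotone continuity, $U$ then has coordinate $1$, outside a null set. The identity $E\{S\cap U=\emptyset\}=P_U$ extends to all open sets by countable unions. These events form a generating $\pi$-system, which gives uniqueness.

*Locality.* Put $Q_x=E\{x\notin S\}=\lim_{r\to0}P_{(x-r,x+r)}$. Since $P_U\eta$ lies in the closed convex hull of $\pi(\Gamma_U)\eta$,
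$$\|(1-P_U)\eta\|\le\sup_{g\in\Gamma_U}\|\pi(g)\eta-\eta\|\le2\|(1-P_U)\eta\|.$$
Thus $C$ is local if and only if $Q_x=1$ for every $x$. Moreover,
$$\int |S|\,d\nu(S)=\int_0^1\|(1-Q_x)\xi\|^2dx . \tag{4}$$
So locality makes (4) vanish. Conversely, suppose (4) vanishes. Since $\pi(g)Q_x\pi(g)^{-1}=Q_{g(x)}$, each vector $\pi(g)\xi$ is fixed by $Q_x$ for almost every $x$. By separability, $Q_x=1$ for some $x$, and by conjugation for every $x$. □

### A.2 Smoothing along the Dyadic Tree

In this subsection $C$ is stationary and $\alpha$-continuous, with $0<\alpha\le1/2$. The symbol $\lesssim$ hides constants depending at most on $\alpha$.

Let $\mathcal D_j$ be the set of dyadic intervals of length $2^{-j}$ in $[0,1]$. For non-dyadic $x$, let $I_j(x)\in\mathcal D_j$ contain $x$. We write $I^-,I^+$ for the halves of $I$ and $K_I$ for its second quarter.

Fix a $C^\infty$-dense sequence $(v_l)_{l\ge1}$ in $C_c^\infty(0,1)$, and put $b_l=1+\|v_l'\|_\infty+\|v_l''\|_\infty$. Let $g_{l,I}^s\in\Gamma_I$ be the flow of $v_l$, transplanted to $I$ by the increasing affine map, and put $g_{l,I}=g^1_{l,I}$. We choose the first four fields so that:

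- $g_{1,I}$ and $g_{2,I}$ map $K_I$ affinely onto its two halves;
- $g_{3,I}$ and $g_{4,I}$ map $K_I$ onto $K_{I^-}$ and $K_{I^+}$.

Suitable cutoffs of $(\log 2)(z-y)$, as functions of $y$, do this for $z=\frac14,\frac12,0,1$.

**Lemma 1.** *Let $0<\delta\le1$. For each dyadic $I$, choose $l(I)$ and $s(I)$ with $|s(I)|\le\delta|I|^\alpha/b_{l(I)}$. Put $u_j=\prod_{I\in\mathcal D_j}g_{l(I),I}^{s(I)}$. Then $|u_0u_1\cdots u_{N-1}|_\alpha\lesssim\delta$, uniformly in $N$.*

*Proof.* The flow $g^s$ of a field $v$ satisfies $\log(g^s)'=\int_0^sv'\circ g^\sigma d\sigma$. Hence $\log u_j'$ is bounded by $\delta2^{-j\alpha}$ and has Lipschitz constant at most $e\delta2^{j(1-\alpha)}$. All partial products of the $u_j$ are therefore uniformly Lipschitz. For $w=u_0\cdots u_{N-1}$, the chain rule gives
$$|\log w'(x)-\log w'(y)|\lesssim\delta\sum_j\min\big(2^{-j\alpha},2^{j(1-\alpha)}|x-y|\big)\lesssim\delta|x-y|^\alpha. \qquad\square$$

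The next lemma extracts an energy bound from a product of non-commuting contractions. It is similar in spirit to the detectability lemma [1]. To avoid any loss, we let the smoothed vector depend on the interval.

**Lemma 2.** *Let $0<\varepsilon<1$. There are numbers $c_l>0$ and vectors $\eta_I$, with $\|\eta_I\|\le1$ and $\eta_{I^-}=\eta_{I^+}$, such that the operators*
$$L_I=\sum_lc_l\,(1-\pi(g_{l,I}))^*(1-\pi(g_{l,I}))$$
*satisfy $0\le L_I\le1$, and*
$$\|\eta_{[0,1]}-\xi\|\le\varepsilon,\qquad\sum_I\|\eta_{I^+}-\eta_I\|^2\le2\varepsilon,\qquad\sum_I|I|^{2\alpha}\langle L_I\eta_I,\eta_I\rangle\le2\varepsilon. \tag{5}$$

*Proof.* By $\alpha$-continuity, choose $\delta$ so that $\|\pi(w)\xi-\xi\|\le\varepsilon$ for every product $w$ in Lemma 1. Let $\sigma$ have the triangular density on $[-1,1]$, and put
$$T_I=\sum_l2^{-l}\,\mathbb E\,\pi\big(g_{l,I}^{\sigma\delta|I|^\alpha/b_l}\big).$$
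The characteristic function $k(y)=2(1-\cos y)/y^2$ of $\sigma$ satisfies $0\le k(y)\le1-c_0\min(1,y^2)$ for some $c_0\in(0,1]$. Also $|1-e^{iy}|^2\le4\min(1,y^2)$. The spectral theorem for each flow gives
$$0\le T_I\le1,\qquad 1-T_I\ge|I|^{2\alpha}L_I,\qquad\text{where } c_l=\frac{c_0\delta^22^{-l}}{4b_l^2}.$$

Fix $N$. Put $A_I=1$ for $I\in\mathcal D_N$, and $A_I=T_IA_{I^-}A_{I^+}$ for larger $I$. Operators attached to intervals with disjoint interiors commute with each other and with each other's adjoints. Thus $A_{[0,1]}$ is an average of operators $\pi(w)$ with $w$ as in Lemma 1, and $\|A_{[0,1]}\xi-\xi\|\le\varepsilon$.

Define
$$\zeta_{[0,1]}=\xi,\qquad\zeta_{I^\pm}=A_{I^\mp}\zeta_I,\qquad\eta_I=A_I\zeta_I.$$
Then $\eta_{I^-}=\eta_{I^+}$ and $\eta_I=T_I\eta_{I^+}$. For $|I|>2^{-N}$ put
$$e_I=\|\eta_{I^+}\|^2-\|\eta_I\|^2=\langle(1-T_I^2)\eta_{I^+},\eta_{I^+}\rangle.$$
We claim that
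$$\sum_{J\subset I,\ |J|>2^{-N}}e_J\le\|\zeta_I\|^2-\|\eta_I\|^2. \tag{6}$$
This is trivial on $\mathcal D_N$. Assume it for $I^\pm$, and put $M_\pm=A_{I^\pm}^*A_{I^\pm}$. These are commuting positive contractions, so $(1-M_-)(1-M_+)\ge0$. The two halves therefore contribute at most
$$\langle(M_-+M_+-2M_-M_+)\zeta_I,\zeta_I\rangle\le\langle(1-M_-M_+)\zeta_I,\zeta_I\rangle=\|\zeta_I\|^2-\|\eta_{I^+}\|^2.$$
Adding $e_I$ proves (6). In particular $\sum_Ie_I\le2\varepsilon$.

On $[0,1]$, both $(1-t)^2$ and $t^2(1-t)$ are at most $1-t^2$. Hence
$$\|\eta_{I^+}-\eta_I\|^2\le e_I,\qquad|I|^{2\alpha}\langle L_I\eta_I,\eta_I\rangle\le e_I.$$
Let $N\to\infty$ along a subsequence on which every $\eta_I$ converges weakly. Weak lower semicontinuity gives (5). □

By density of the fields $v_l$, the kernel of $L_I$ is the range of $P_I$.

Put $\eta_j(x)=\eta_{I_j(x)}$, and let $\|\cdot\|_2$ be the norm of $L^2([0,1];\mathcal H)$. By (5), $\|\eta_{j+1}-\eta_j\|_2^2\le2\varepsilon2^{-j}$. So $\eta_j$ converges to a function $\eta$, with
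$$\|\eta(x)\|\le1,\qquad\|\eta-\eta_j\|_2\lesssim\sqrt\varepsilon\,2^{-j/2},\qquad\|\eta-\xi\|_2\lesssim\sqrt\varepsilon. \tag{7}$$

### A.3 Proof of Theorem 1

**Lemma 3.** *If $\alpha=1/2$, then $Q_x\eta(x)=\eta(x)$ for almost every $x$.*

*Proof.* By (5), (7) and $L_I\le1$,
$$\sum_j\int_0^1\langle L_{I_j(x)}\eta(x),\eta(x)\rangle\,dx<\infty. \tag{8}$$
Also by (5), the numbers
$$a_i^2=\sum_{I\in\mathcal D_i}|I|\max_{l=1,2}\|\pi(g_{l,I})\eta_I-\eta_I\|^2$$
have a finite sum.

*Step 1: a monotone family of operators.* Fix $\lambda>0$. No constant below depends on $\lambda$. Define
$$\Phi_j(x)=\lim_{N\to\infty}\Big(1+\lambda\sum_{k=j}^NL_{I_k(x)}\Big)^{-1}.$$
Inversion reverses the operator order. Hence the strong limit exists and $0\le\Phi_j(x)\le\Phi_{j+1}(x)\le1$. Put
$$\Lambda_j=\Phi_{j+1}-\Phi_j\ge0,\qquad p_j=\int_0^1\langle\Lambda_j(x)\eta(x),\eta(x)\rangle\,dx.$$
From $1-(1+t)^{-1}\le t$ and (8), we get $\int\langle(1-\Phi_j)\eta,\eta\rangle dx\to0$ as $j\to\infty$. Therefore, for every $M$,
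$$\sum_{j\ge M}p_j=\int_0^1\langle(1-\Phi_M(x))\eta(x),\eta(x)\rangle\,dx\le1. \tag{9}$$

Let $I\in\mathcal D_i$ and $h\in\{g_{1,I},g_{2,I}\}$. For $x\in K_I$ and $k\ge i+2$, the map $h$ sends $I_k(x)$ affinely onto $I_{k+1}(h(x))$. Consequently
$$\pi(h)\Phi_j(x)\pi(h)^{-1}=\Phi_{j+1}(h(x))\qquad(x\in K_I,\ j\ge i+2). \tag{10}$$
For $x\notin I$ and $j\ge i$, the operator $\Phi_j(x)$ commutes with $\pi(h)$.

*Step 2: a commutator estimate.* For $n\ge0$, let $t_n$ be the tent function that vanishes outside $(2^{n+1},2^{n+3})$, equals $1$ at $2^{n+2}$, and is linear on both sides of this peak. Note that $\sum_nt_n\le1$. Put
$$\Psi_n=\sum_jt_n(j)\Lambda_j,\qquad\Theta_n=\sum_j\big(t_n(j)-t_n(j-1)\big)\Lambda_j.$$
Since $\Lambda_j\ge0$ and $\sum_j\Lambda_j\le1$, we have $0\le\Psi_n(x)\le1$ and $\|\Theta_n(x)\|\le2^{-n}$.

Let $2^n\le i<2^{n+1}$, let $I\in\mathcal D_i$, and let $I'$ be the sibling of $I$. Write $[\,\cdot\,]_J$ for the average over $x\in J$, and put
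$$W_I=[\Psi_n]_{K_I}-[\Psi_n]_{I'}.$$
This operator is self-adjoint, with norm at most one.

If $t_n(j)\ne0$ then $j\ge i+2$, so (10) applies. The maps $g_{1,I}$ and $g_{2,I}$ send $K_I$ onto its two halves, and their images under $\pi$ commute with $[\Psi_n]_{I'}$. Hence
$$[\Theta_n]_{K_I}=W_I-\frac12\sum_{l=1,2}\pi(g_{l,I})W_I\pi(g_{l,I})^{-1}.$$
For $d=\pi(g_{l,I})^{-1}\eta_I-\eta_I$, we have
$$\big|\langle W_I(\eta_I+d),\eta_I+d\rangle-\langle W_I\eta_I,\eta_I\rangle\big|\le2\|W_I\eta_I\|\,\|d\|+\|d\|^2.$$
Multiply by $|I|$, sum over $\mathcal D_i$, and use the Cauchy–Schwarz inequality. This gives
$$\int_0^1\chi_i\,\langle\Theta_n\eta_i,\eta_i\rangle\,dx\le2a_is_i+a_i^2, \tag{11}$$
where
$$\chi_i=4\sum_{I\in\mathcal D_i}\mathbf 1_{K_I},\qquad s_i^2=\sum_{I\in\mathcal D_i}|I|\,\|W_I\eta_I\|^2.$$

*Step 3: the $s_i$ are square summable.* Put $\psi_n(x)=\Psi_n(x)\eta(x)$. Since $\Psi_n^2\le\Psi_n$,
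$$\sum_n\|\psi_n\|_2^2\le\sum_n\sum_jt_n(j)p_j\le1.$$
Let $\psi_n^{(i)}$ be the conditional expectation of $\psi_n$ given $\mathcal D_i$. Because $\eta_I=\eta_{I'}$,
$$W_I\eta_I=[\Psi_n\eta_i]_{K_I}-[\Psi_n\eta_i]_{I'}.$$
Replace $\eta_i$ by $\eta$, and compare both averages of $\psi_n$ with its average over the parent of $I$. For $2^n\le i<2^{n+1}$, we obtain
$$s_i\le3\,\|\psi_n^{(i+2)}-\psi_n^{(i-1)}\|_2+3\,\|\eta-\eta_i\|_2.$$
Orthogonality of martingale differences and (7) now give
$$\sum_{i\ge1}s_i^2\lesssim\sum_n\|\psi_n\|_2^2+1\lesssim1. \tag{12}$$

*Step 4: summation.* Sum (11) over $2^n\le i<2^{n+1}$. Replacing each $\eta_i$ by $\eta$ on the left costs $O(2^{-n})$ in total, by (7) and the bound on $\Theta_n$.

The function $\chi_i$ has mean one, is bounded by four, and depends only on the binary digits of ranks $i+1$ and $i+2$. Hence the sum of the $\chi_i$ over the block differs from $2^n$ by $O(2^{n/2})$ in $L^2$. Replacing it by $2^n$ costs $O(2^{-n/2})$. Thus
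$$2^n\sum_j\big(t_n(j)-t_n(j-1)\big)p_j\le\sum_{2^n\le i<2^{n+1}}(2a_is_i+a_i^2)+O(2^{-n/2}). \tag{13}$$

Now sum (13) over $n\ge q$. The double sum on the left converges absolutely, because each $j$ occurs for at most two values of $n$, with bounded coefficients. The function $\sum_{n\ge q}2^nt_n(j)$ is non-decreasing in $j$, and it equals $j/4$ for $j\ge2^{q+2}$.

Put $M=2^{q+2}+1$ and $\tau_q=\sum_{i\ge2^q}a_i^2$. By (9) and (12),
$$\int_0^1\langle(1-\Phi_M(x))\eta(x),\eta(x)\rangle\,dx\lesssim\sqrt{\tau_q}+\tau_q+2^{-q/2}.$$
The right side does not depend on $\lambda$. Moreover $\Phi_M(x)\le(1+\lambda L_{I_M(x)})^{-1}$, and the latter decreases to $P_{I_M(x)}$ as $\lambda\to\infty$. Hence
$$\int_0^1\|(1-P_{I_M(x)})\eta(x)\|^2dx\lesssim\sqrt{\tau_q}+\tau_q+2^{-q/2}.$$
Since $P_{I_M(x)}\le Q_x$, letting $q\to\infty$ proves the lemma. □

By (4), Lemma 3 and (7),
$$\int|S|\,d\nu(S)\le\|\xi-\eta\|_2^2\lesssim\varepsilon.$$
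As $\varepsilon$ is arbitrary, the spectral set is null almost surely. Proposition 1 gives Theorem 1. □

### A.4 Proof of Theorem 2(a)

Take the vectors of Lemma 2 for the exponent $\alpha$, and put
$$d_I=\|(1-P_{K_I})\eta_I\|,\qquad m_j^2=\sum_{I\in\mathcal D_j}|I|\,d_I^2.$$
The covariance is $\frac12$-continuous, so $Q_x=1$ by Theorem 1. Since $P_{K_I}\ge P_I$ and $P_{I_j(x)}\uparrow Q_x$, (7) and dominated convergence show that $m_j\to0$.

Let $J$ be a half of $I$, and let $h\in\{g_{3,I},g_{4,I}\}$ map $K_I$ onto $K_J$. Then
$$d_I=\|(1-P_{K_J})\pi(h)\eta_I\|\le d_J+\|\pi(h)\eta_I-\eta_I\|+\|\eta_I-\eta_J\|.$$
By (5), $m_j\le m_{j+1}+O(2^{-j(1/2-\alpha)})$, with a constant that may depend on $\varepsilon$. Summing gives $\sum_{I\in\mathcal D_j}d_I^2=O(2^{2\alpha j})$. Fix $\beta\in(2\alpha,1)$. Then
$$\sum_I|I|^\beta d_I^2<\infty. \tag{14}$$

Diagonalize $E$ by writing $\mathcal H=\int^\oplus\mathcal H_S\,d\bar\nu(S)$, so that $d\nu=\|\xi(S)\|^2d\bar\nu$. Put
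$$n_I(S)=\|\eta_I(S)\|,\qquad D(S)^2=\sum_I\big(n_{I^+}(S)-n_I(S)\big)^2.$$
By (5), $\int D^2d\bar\nu\le2\varepsilon$. By (14), for $\bar\nu$-almost every $S$,
$$\sum_{I:\ S\cap\operatorname{int}K_I\neq\emptyset}|I|^\beta\,n_I(S)^2<\infty. \tag{15}$$

Fix such an $S$, and let $h_\beta(S)\le1$ be its $\beta$-dimensional Hausdorff content. Frostman's lemma [10, Theorem 8.8] provides a measure $\mu$ on $S$ with $\mu(I)\le|I|^\beta$ for all intervals and $\mu(S)\ge c\,h_\beta(S)$, where $c>0$ is absolute.

Every non-dyadic $x$ lies in the interior of $K_{I_j(x)}$ for infinitely many $j$. So (15) implies $\liminf_jn_{I_j(x)}(S)=0$ for $\mu$-almost every $x$. Telescope along the intervals containing $x$, and integrate against $\mu$:
$$n_{[0,1]}(S)\,\mu(S)\le\sum_I\mu(I)\,|n_{I^+}(S)-n_I(S)|\le\Big(\sum_j2^{-j\beta}\Big)^{1/2}D(S).$$
Together with $\|\eta_{[0,1]}-\xi\|\le\varepsilon$, this gives
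$$\|h_\beta\|_{L^2(\nu)}\le\varepsilon+c_\beta\sqrt\varepsilon,$$
where $c_\beta$ depends only on $\beta$. Hence $h_\beta(S)=0$ almost surely. Let $\beta\downarrow2\alpha$. □

### A.5 Proofs of Proposition 2, Theorem 2(b) and Theorem 3

*Proof of Proposition 2.* The preimage of the Poisson process under $F$ has intensity $\theta\varrho\,m$, where
$$\varrho(a,b)=\frac{f(a)f(b)(b-a)^2}{(F(b)-F(a))^2}.$$
By the mean value theorem, $|\log\varrho(a,b)|\le2|F|_\omega\,\omega(b-a)$.

The uncovered set depends only on the intervals that are maximal for inclusion. For the original process, the probability that no interval contains $(a,b)$ is
$$q(a,b)=\exp\Big(-\theta\int_0^a\!\!\int_b^1\frac{db'\,da'}{(b'-a')^2}\Big)=\Big(\frac{b-a}{b(1-a)}\Big)^\theta. \tag{16}$$

The intervals longer than $r$ form a finite Poisson process. Let $\mathcal A$ be the set of its maximal elements. Let $V(\mathcal A)$ be the set of all intervals longer than $r$ that are contained in no element of $\mathcal A$. Under intensity $\theta\varrho m$, the density of $\mathcal A$ with respect to $\sum_km^{\otimes k}/k!$, on antichains, is
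$$\prod_{I\in\mathcal A}\theta\varrho(I)\ \exp\Big(-\theta\int_{V(\mathcal A)}\varrho\,dm\Big).$$
By the Mecke formula, the relative entropy of the original law of $\mathcal A$ with respect to this one is
$$\theta\int_{b-a>r}q\,(\varrho-1-\log\varrho)\,dm.$$
Relative entropy converges along increasing $\sigma$-fields and decreases under measurable maps. Let $r\to0$, and use $e^y-1-y\le y^2e^{|y|}/2$ together with $b\ge a$ in (16). We obtain
$$\mathrm{KL}(\nu_\theta^{\mathrm{id}}\,\|\,\nu_\theta^F)\le2\kappa(\theta)\,|F|_\omega^2\,e^{2\omega(1)|F|_\omega}.$$
By Jensen's inequality, the Hellinger affinity is at least $e^{-\mathrm{KL}/2}$. This proves (2). It also shows that $\nu_\theta^{\mathrm{id}}\ll\nu_\theta^F$ for every $F$. Applying this to $F^{-1}$ and translating gives equivalence.

The representation attached to $C_\theta$ is therefore generated by the constant function $1$ in the Koopman representation on $L^2(\nu_\theta^{\mathrm{id}})$. Functions supported on $\{S\cap U=\emptyset\}$ are fixed by $\Gamma_U$.

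Conversely, if $\psi$ is fixed, then $|\psi|^2\nu_\theta^{\mathrm{id}}$ is $\Gamma_U$-invariant. Each point of $(0,1)$ is covered almost surely, and $\Gamma_U$ can squeeze any compact interval $J\subset U$ into an arbitrarily small neighborhood of one of its points. So this measure gives no mass to $\{S\cap J\ne\emptyset\}$. Thus $P_U$ is multiplication by the indicator of $\{S\cap U=\emptyset\}$, and $\nu=\nu_\theta^{\mathrm{id}}$. □

The next two proofs use the classical second moment method. Let $S^r$ be the set left uncovered by the intervals longer than $r$. By (16),
$$\mathbb P(x,y\in S^r)\le|x-y|^{-\theta}\,\mathbb P(x\in S^r)\,\mathbb P(y\in S^r).$$
For a compact interval $J\subset(0,1)$, put $\mu_r(dx)=\mathbf 1_{S^r\cap J}(x)\,dx/\mathbb P(x\in S^r)$. Then, for $\beta\ge0$,
$$\mathbb E\,\mu_r(J)=|J|,\qquad\mathbb E\iint\frac{d\mu_r(x)\,d\mu_r(y)}{|x-y|^\beta}\le\iint_{J^2}\frac{dx\,dy}{|x-y|^{\theta+\beta}}. \tag{17}$$

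*Proof of Theorem 2(b).* Choose $1-2\alpha<\theta<1-\beta$. For $\omega(t)=t^\alpha$ we have $\kappa(\theta)<\infty$. By Proposition 2, $C_\theta$ is $\alpha$-continuous, with spectral set $S_\theta$.

By (17) and the Paley–Zygmund and Markov inequalities, $\mu_r$ has mass at least $|J|/2$ and $\beta$-energy at most a fixed constant, with probability bounded below uniformly in $r$. With positive probability this happens for infinitely many $r=1/k$. A weak limit is then a nonzero measure on $S_\theta\cap J$ with finite $\beta$-energy. Hence $\dim S_\theta\ge\beta$ on this event. □

*Proof of Theorem 3.* The probability measure $\theta r^{\theta-1}dr$ concentrates at $0$ as $\theta\to0$. The function $\omega(r)^2/r$ is bounded and tends to zero there. Hence $\kappa(\theta)\to0$.

Choose $\theta_n\to0$ with $\sum_n\kappa(\theta_n)<\infty$, and put
$$C=\prod_nC_{\theta_n}.$$
This is a stationary covariance, and it is $\omega$-continuous by (2).

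By stationarity we may take $F=\mathrm{id}$, after replacing $U$ by $F(U)$. Fix a compact interval $J\subset U$ and a point $x\in U$. By (17) with $\beta=0$, the Cauchy–Schwarz inequality and compactness,
$$\mathbb P(S_\theta\cap J\ne\emptyset)\ge|J|^2\Big/\iint_{J^2}|y-z|^{-\theta}dy\,dz\ \longrightarrow1\qquad(\theta\to0).$$
Fix $\theta=\theta_n$ for which this probability is at least $1-\varepsilon^2/4$.

Suppose $G_0,\dots,G_{k-1}$ have been chosen. Each closed set $G_l^{-1}(S_\theta)$ misses $x$ almost surely. So there is an open interval $V$ with $x\in V\subset U$ that each of them meets with probability at most $\varepsilon^2/4$. Choose $G_k\in\Gamma_U$ with $G_k^{-1}(J)\subset V$. Splitting the affinity according to whether $V$ is met gives
$$0\le C(G_k,G_l)\le C_\theta(G_k,G_l)\le\varepsilon\qquad(l<k).$$

Finally, $P_UZ(G_l)=P_U\xi$ for all $l$. Averaging over $l<k$ gives $\|P_U\xi\|^2\le1/k+\varepsilon$. Hence $P_U\xi=0$ for every nonempty $U$, and the spectral set is $(0,1)$. □

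### A.6 Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* We first note that, for an interval $U$, every finite-dimensional unitary representation $\sigma$ of $\Gamma_U$ is trivial. Given $a,b\in\Gamma_U$, choose $h\in\Gamma_U$ such that $a$ and $h^kbh^{-k}$ have disjoint supports for all $k\ge1$. By compactness, $\sigma(h)^k\to1$ along a subsequence, so $\sigma(a)$ and $\sigma(b)$ commute. Since $\Gamma_U$ is perfect [17], $\sigma$ is trivial.

Suppose the two laws are not orthogonal, and work in the Hilbert space of $C_1$. By the Feldman–Hájek theorem [4], there is a self-adjoint Hilbert–Schmidt operator $R$ with
$$\Delta(F,G):=(C_2-C_1)(F,G)=\langle RZ(F),Z(G)\rangle\qquad(F,G\in B_\rho).$$

Put $A(F)=\int\sqrt f$. Changing $F$ inside $U$ changes $A(F)$ by at most $\sqrt{|U|}$. Suppose $A(F)$ and $A(G)$ exceed $\cos\rho+\sqrt{|U|}$. Then the orbits $F\Gamma_U$ and $G\Gamma_U$ lie in $B_\rho$.

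Since $\Delta$ is stationary, the compression of $R$ to the closed span of these orbits commutes with $\pi(\Gamma_U)$. Its eigenspaces for nonzero eigenvalues are finite-dimensional, so $\Gamma_U$ acts trivially on them. Hence
$$\Delta(F\circ g,G)=\Delta(F,G)\qquad(g\in\Gamma_U). \tag{18}$$

Let $F_0,F_1,G\in B_\rho$ and $F_s=(1-s)F_0+sF_1$. By concavity of $A$, there is $\tau>0$ such that $A(G)$ and all the $A(F_s)$ exceed $\cos\rho+2\tau$. Take a finite smooth partition of unity $(\varphi_k)$ on the support of $F_1-F_0$, subordinate to intervals shorter than $\tau^2$.

Pass from $F_s$ to $F_{s+1/N}$ by adding the functions $\varphi_k(F_1-F_0)/N$ one at a time. For large $N$, all intermediate functions belong to $\Gamma_{(0,1)}$ and satisfy $A>\cos\rho+\tau$. So (18) applies at each step, and $\Delta(F_0,G)=\Delta(F_1,G)$. By symmetry, $\Delta$ is constant. □

*Proof of Corollary 2.* Suppose $H$ exists. Let $C(F,G)$ be the Hellinger affinity between the laws of $H\circ F$ and $H\circ G$. This covariance is stationary and $\frac12$-continuous, hence local.

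Let $U$ be any open interval and $J\subset U$ a compact interval. For a fine enough finite grid $Y$, the set $H^{-1}(Y)$ meets $J$ with probability at least $0.99$. Since this set has at most $|Y|$ points, it meets some small open interval $V\subset U$ with probability at most $0.01$.

Choose $g\in\Gamma_U$ with $g^{-1}(J)\subset V$. Then $(H\circ g)^{-1}(Y)$ meets $V$ with probability at least $0.99$, so $C(g,\mathrm{id})\le0.2$. As $U$ is arbitrary, this contradicts (1). □
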